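# Generalized Concavity Beyond Two Criteria: Flat Cones, Round Cones and Stable Counterexamples

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Quasiconcavity extends in several ways to a function $f$ of $n$ variables with values in $\mathbb R^m$, ordered by a closed, convex, pointed cone $C$ with nonempty interior. The $C$-quasiconcavity of Luc [9] asks that all the level sets $\{x: f(x)\in z+C\}$ be convex. The $(C,C)$-quasiconcavity of [4] (see also [7]) asks only that the level set with $z=f(x)$ be star-shaped at $x$.

Cambini [3] proved that for $m=2$ these notions agree on continuous functions, and that for differentiable functions they are equivalent to a first order condition. Both statements fail for $m=3$ [3, 4]. However, the continuous counterexample in [3] has fewer variables than criteria, and it has a nonconvex level set at an attained value. The bicriteria theorem might therefore survive for independent criteria, or for functions whose level sets at attained values, which we call *contours*, are convex.

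We show that independence alone never suffices. For every cone with $m\ge3$ there is a smooth $(C,C)$-quasiconcave diffeomorphism of $\mathbb R^m$ with a nonconvex contour.

For convex contours the answer depends on a curvature property of the cone, which we call *flatness*. Our main results are the following.

- Let $n\ge m$. Convex contours imply $C$-quasiconcavity for all $\mathcal C^2$ functions of constant rank $m$ on open convex sets if and only if $C$ is flat. For every other cone we construct a quadratic counterexample.
- On a closed ball, counterexamples to this implication that persist under all small $\mathcal C^2$ perturbations exist if and only if $m\ge3$ and either $n<m$ or $C$ is not flat.
- For a semialgebraic cone, the implication holds for all continuous functions with open image if and only if the cone is polyhedral. On the other hand, the cone over a typical convex body is flat, although the body is smooth and strictly convex.

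We also compare the classes near a point, for properties that persist under $\mathcal C^2$ perturbations and for $n\ge m$. In this setting the first order characterization holds for every cone, while $(C,C)$-quasiconcavity gives convex contours exactly when $C$ has a strongly convex base. We call such cones *round*. Only plane cones are both flat and round, which accounts for the special position of the bicriteria case.

Apart from [3], the closest results known to us are the scalar characterizations of $C$-quasiconcavity by Luc [9] and by Benoist, Borwein and Popovici [1]. These use the level sets at all $z\in\mathbb R^m$, and our question is when the attained levels are enough.

## 2. Definitions and preliminary results

Throughout, $m\ge2$ and $C\subset\mathbb R^m$ is a closed, convex, pointed cone with nonempty interior $C^{00}$ and positive polar $C^+$. We fix $e\in C^{00}$ and $q\in\operatorname{int}C^+$, and set
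$$B=\{p\in C^+: p^Te=1\}.$$
This is a compact convex set of dimension $m-1$, and $E$ denotes the set of its extreme points. A vector $y$ lies in $C$ (in $C^{00}$) if and only if $p^Ty\ge0$ ($p^Ty>0$) for all $p\in B$. The hyperplane $q^\perp$ meets $C\cup(-C)$ only at the origin.

For $S\subseteq\mathbb R^n$ convex and $f:S\to\mathbb R^m$, put $U(f,z)=\{x\in S:f(x)\in z+C\}$.

**Definition 2.1** The function $f$ is called:

i) *$C$-quasiconcave* if $U(f,z)$ is convex for all $z\in\mathbb R^m$;

ii) *contour $C$-quasiconcave* if $U(f,z)$ is convex for all $z\in f(S)$;

iii) *$(C,C)$-quasiconcave* if $x\ne y$ and $f(y)\in f(x)+C$ imply $f(x+\lambda(y-x))\in f(x)+C$ for all $\lambda\in(0,1)$, and *$(C,C^{00})$-quasiconcave* if the conclusion holds with $C^{00}$;

iv) *weakly $(C,C)$-quasiconcave* if it is differentiable and $f(y)\in f(x)+C$ implies $J_f(x)(y-x)\in C$.

Clearly i) implies ii), ii) implies $(C,C)$-quasiconcavity, and the latter implies iv) for differentiable functions. Property ii) is the usual convexity of the preference relation induced by $f$.

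We will use the following known results.

**(A)** [1] $f$ is $C$-quasiconcave if and only if $d^Tf$ is quasiconcave for every $d\in E$.

**(B)** [10], see also [5]. Let $g$ be a real $\mathcal C^2$ function without critical points on an open convex set. If $\nabla g(x)^Th=0$ always implies $D^2g(x)(h,h)\le0$, then $g$ is quasiconcave.

**(C)** (Tietze–Nakajima [13]) A closed, connected, locally convex subset of $\mathbb R^n$ is convex.

**(D)** (Straszewicz [12, Theorem 18.6]) The exposed points of $B$ are dense in $E$.

If $d$ is an exposed point of $B$, subtracting a multiple of $e$ from an exposing vector gives $v\in C$ with
$$d^Tv=0,\qquad p^Tv>0\quad\text{for all }p\in B\setminus\{d\}.\tag{2.1}$$

**Definition 2.2** A $\mathcal C^2$ function has a property *stably on* a closed ball $S$ if all functions in some neighbourhood of it in $\mathcal C^2(S,\mathbb R^m)$ have that property on $S$. It has the property *stably at* $x_0$ if it has it stably on some closed ball centred at $x_0$.

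To measure the curvature of $C$ without any smoothness, we compare the height of a chord above a hyperplane with the square of its length. For $p\in B$ and distinct $a,b\in C$, set
$$\kappa(p,a,b)=\frac{(|a|+|b|)\;p^T(a+b)}{|b-a|^2}.$$
This number does not change when $a$ and $b$ are multiplied by the same positive scalar.

**Definition 2.3** A pair $(p,w)\in B\times\mathbb R^m$ is *flat* if $w=0$, or if there are $p_k\in B$ and distinct $a_k,b_k\in C$ with
$$p_k\to p,\qquad \frac{b_k-a_k}{|b_k-a_k|}\to\frac{w}{|w|},\qquad \kappa(p_k,a_k,b_k)\to0.\tag{2.2}$$
The cone $C$ is *flat* if $(d,w)$ is flat whenever $d\in E$ and $d^Tw=0$. It is *round* if every flat pair $(p,w)$ has $w\in C\cup(-C)$.

The set of flat pairs is closed, by a diagonal argument, and it is invariant under multiplication of $w$ by real scalars. Every flat pair satisfies $p^Tw=0$, because
$$|p^T(b-a)|\le p^T(a+b)\le\kappa(p,a,b)\,|b-a|.$$

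The next two lemmas show that the flat pairs are the ones on which convex contours constrain the second derivative. In both, $f$ is $\mathcal C^2$ near $x_0$, and we write
$$J=J_f(x_0),\qquad H(h)=D^2f(x_0)(h,h)\in\mathbb R^m.$$

**Lemma 2.1** Let $x_0\in\operatorname{int}S$, let $J$ have rank $m$, and let $U(f,f(x_0))$ be convex.

i) If $Jh\neq0$ and $(p,Jh)$ is flat, then $p^TH(h)\le0$.

ii) If $C$ is flat, $d\in E$ and $d^TJh=0$, then $d^TH(h)\le0$.

*Proof* i) We may assume $f(x_0)=0$ and $|Jh|=1$. Take sequences as in (2.2) with $w=Jh$, and write $\kappa_k=\kappa(p_k,a_k,b_k)$. Rescale them so that $|a_k|+|b_k|=\sqrt{\kappa_k}+1/k$. With $t_k=|b_k-a_k|$ we then have
$$a_k,b_k\to0,\qquad p_k^T(a_k+b_k)=o(t_k^2).$$

Choose an $m$-dimensional subspace $V\ni h$ on which $J$ is injective. By the inverse function theorem on $x_0+V$, for large $k$ there are $x_k,y_k\to x_0$ with $f(x_k)=a_k$, $f(y_k)=b_k$ and $(y_k-x_k)/t_k\to h$. Both points lie in $U(f,0)$, and hence so does their midpoint $c_k$. Taylor's formula gives
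$$0\le2p_k^Tf(c_k)=p_k^T(a_k+b_k)-\frac{t_k^2}{4}\big(p^TH(h)+o(1)\big).$$
Dividing by $t_k^2$ proves the claim.

ii) The map $J$ sends the hyperplane $\{h:d^TJh=0\}$ onto $d^\perp\ne\{0\}$. The vectors with $Jh\ne0$ are therefore dense in this hyperplane, and i) applies to them. ❑

The converse uses the fact that, near its vertex, the curvature of a cone outweighs the second derivatives of $f$. A similar idea underlies Polyak's theorem on images of small balls [11]. Let $S_r$ be the closed ball of radius $r$ centred at $x_0$.

**Lemma 2.2** i) Suppose that $p^TH(h)<0$ whenever $h\ne0$ and $(p,Jh)$ is flat. Then the following holds for all small $r>0$. If $\|g-f\|_{\mathcal C^2(S_r)}\le r$, $|z-f(x_0)|\le\sqrt r$, and $x,y\in S_r$ are distinct points with $g(x),g(y)\in z+C$, then
$$g(x+\lambda(y-x))\in z+C^{00}\quad\text{for all }\lambda\in(0,1).\tag{2.3}$$
In particular $f$ is stably contour $C$-quasiconcave and stably $(C,C^{00})$-quasiconcave on $S_r$.

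ii) Suppose only that
$$p^TH(h)<0\quad\text{whenever }h\ne0,\ Jh\in C,\ p\in B,\ p^TJh=0.\tag{2.4}$$
Then $f$ is stably $(C,C^{00})$-quasiconcave on $S_r$ for all small $r>0$.

*Proof* i) The last sentence of i) follows from (2.3), since $|g(x)-f(x_0)|=O(r)$ on $S_r$.

Suppose that (2.3) fails for data $r_k\to0$, $g_k,z_k,x_k,y_k$. Write $y_k=x_k+t_kh_k$ with $|h_k|=1$ and $t_k>0$. There is $p_k\in B$ such that
$$\varphi_k(t)=p_k^T\big(g_k(x_k+th_k)-z_k\big)$$
is nonnegative at $0$ and $t_k$, and nonpositive somewhere in $(0,t_k)$. Its minimum on $[0,t_k]$ is thus attained at an interior point $s_k$, where
$$\varphi_k(s_k)\le0,\qquad\varphi_k'(s_k)=0,\qquad\varphi_k''(s_k)\ge0.$$
Along a subsequence, $p_k\to p$ and $h_k\to h$, and we obtain
$$p^TJh=0,\qquad p^TH(h)\ge0.\tag{2.5}$$

The points $a_k=g_k(x_k)-z_k$ and $b_k=g_k(y_k)-z_k$ lie in $C$, tend to $0$, and satisfy $(b_k-a_k)/t_k\to Jh$. Let $M$ be a common bound for $|\varphi_k''|$. Expanding $\varphi_k$ at $s_k$ gives
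$$p_k^T(a_k+b_k)=\varphi_k(0)+\varphi_k(t_k)\le Mt_k^2.$$
If $Jh\ne0$, it follows that $\kappa(p_k,a_k,b_k)=O(|a_k|+|b_k|)\to0$. So $(p,Jh)$ is flat in every case, and (2.5) contradicts the hypothesis.

ii) Repeat the argument with $z_k=g_k(x_k)$. Now $a_k=0$, so $Jh=\lim b_k/t_k\in C$, and (2.5) contradicts (2.4). ❑

## 3. Relationships among the classes for functions with open image

The first example shows that Theorems 3.1 and 3.2 of [3] extend to no cone of dimension greater than two, even for diffeomorphisms of the whole space.

**Example 3.1** Let $m\ge3$ and $d\in E$. Choose a unit vector $w\in d^\perp\cap q^\perp$, and let $P$ be the orthogonal projection onto $w^\perp$. Since $\pm w\notin C$, there is $\eta\in(0,1)$ with
$$\operatorname{dist}(h,C)+|Ph|\ge2\eta|h|\quad\text{for all }h.$$
Let $\beta$ be smooth with compact support and $\beta(0)=1$, and set
$$\psi(x)=\sqrt{1+|Px|^2}+\delta\beta(x),\qquad f(x)=x-\varepsilon\psi(x)e.$$
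The second derivative of the square root in the direction $h$ is at least $|Ph|^2(1+|Px|^2)^{-3/2}$. We can therefore fix $\delta>0$ so that $D^2\psi(x)(h,h)>0$ for all $x$ and all $h\ne0$ with $|Ph|\ge\eta|h|$. We then fix $\varepsilon>0$ so that $\varepsilon\psi e$ has Lipschitz constant at most $\eta/2$. This makes $f$ a smooth diffeomorphism of $\mathbb R^m$ onto itself.

Let $h=y-x\ne0$ and $f(y)\in f(x)+C$. Then $\operatorname{dist}(h,C)\le\eta|h|$, so $|Ph|\ge\eta|h|$. Hence $p^Tf$ is strictly concave on $[x,y]$ for each $p\in B$, and $f$ is $(C,C^{00})$-quasiconcave. On any closed ball the same argument applies to all functions close enough to $f$ in $\mathcal C^2$.

On the other hand, $d^Tf(tw)=-\varepsilon(1+\delta\beta(tw))$ is not quasiconcave in $t$. By (A), $f$ is not $C$-quasiconcave. Being onto, it is not contour $C$-quasiconcave either.

We are thus led to assume convex contours. For the Lorentz cone this still does not give a single quasiconcave scalarization $p^Tf$ with $p\in C^+\setminus\{0\}$.

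**Example 3.2** Let $m\ge3$ and $C=\{(s,a)\in\mathbb R\times\mathbb R^{m-1}:s\ge|a|\}$. On $S=\{(t,u):t>0,\ |u|<1/4\}$ define
$$f(t,u)=\Big(\tfrac14\log t+\tfrac12|u|^2,\ u\Big).$$
This is an analytic diffeomorphism onto the cylinder $\{(s,a):|a|<1/4\}$. For $(s,a)$ in the cylinder, $U(f,(s,a))$ is the epigraph of $u\mapsto\exp(4s+4\phi(u))$, where $\phi(u)=|u-a|-|u|^2/2$.

To check that this function is convex, let $u\ne a$ and $\nu=(u-a)/|u-a|$, and write $h=\alpha\nu+h'$ with $h'\perp\nu$. Its second derivative in the direction $h$ is a positive multiple of
$$\frac{|h'|^2}{|u-a|}-|h|^2+4(\alpha-u^Th)^2\ \ge\ |h'|^2-\alpha^2+4(\alpha-u^Th)^2.$$
This is nonnegative if $|h'|\ge|\alpha|$. Otherwise $|u^Th|\le\sqrt2|\alpha|/4\le|\alpha|/2$, and it is again nonnegative. Convexity on segments through $a$ follows by continuity. So $f$ is contour $C$-quasiconcave.

Now let $p=(p_0,p')\in C^+\setminus\{0\}$, so that $p_0>0$, and let $\xi\perp p'$ be a unit vector. Then $p^Tf(1,\tau\xi)=p_0\tau^2/2$, which is not quasiconcave in $\tau$.

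For polyhedral cones no such example exists, whatever the number of criteria.

**Theorem 3.1** Let $C$ be polyhedral, let $S\subseteq\mathbb R^n$ be convex, and let $f:S\to\mathbb R^m$ be continuous with $f(S)$ open. Then $f$ is contour $C$-quasiconcave if and only if it is $C$-quasiconcave.

*Proof* Let $f$ be contour $C$-quasiconcave, fix $d\in E$ and put $g=d^Tf$. By (A) it is enough to show that $g$ is quasiconcave.

We first prove this near an arbitrary $\bar x\in S$. Since $E$ is finite, $d$ is exposed. Take $v$ as in (2.1), so small that $z=f(\bar x)-v\in f(S)$. For $x\in S$ near $\bar x$ and $s$ near $0$, we have $z+se\in f(S)$ and $p^T(f(x)-z-se)>0$ for all $p\in E\setminus\{d\}$. For such $x$ and $s$,
$$x\in U(f,z+se)\iff g(x)\ge g(\bar x)+s.$$
As $g$ is continuous, it is quasiconcave on the intersection of $S$ with a small ball around $\bar x$.

Suppose now that $c=\min_{[x,y]}g<\min\{g(x),g(y)\}$ for some $x,y\in S$. Choose $\varepsilon>0$ with
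$$c+\varepsilon\le\min\{g(x),g(y)\},\qquad f([x,y])+[0,2\varepsilon]e\subset f(S).$$
Subdivide the segment by points $x=x_0,\dots,x_N=y$ such that $f(x_{j+1})-f(x_j)+\varepsilon e\in C$. Pick $u_j\in S$ with $f(u_j)=f(x_j)+2\varepsilon e$.

Both $u_j$ and $u_{j+1}$ lie in the convex set $U(f,f(x_j)+\varepsilon e)$. Likewise $x,u_0\in U(f,f(x))$ and $u_N,y\in U(f,f(y))$. Hence $g\ge c+\varepsilon$ on the polygonal path $x,u_0,\dots,u_N,y$.

Let $F$ be the set of points in the convex hull of this path where $g\ge c+\varepsilon$. It is compact, and by the first step it is locally convex. By (C), its component containing the path is convex. So $[x,y]\subset F$, contrary to the definition of $c$. ❑

We now construct a counterexample for every cone that is not flat.

**Theorem 3.2** Let $n\ge m$ and suppose that $C$ is not flat. There is a quadratic map $f:\mathbb R^n\to\mathbb R^m$ with $f(0)=0$ whose restriction to $S_r=\{|x|\le r\}$ has the following properties for all small $r>0$:

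i) $J_f$ has rank $m$ everywhere, and $f$ is injective if $n=m$;

ii) $U(f,z)$ is convex for $|z|\le\sqrt r$, and $f$ is stably contour $C$-quasiconcave and stably $(C,C^{00})$-quasiconcave;

iii) $f$ is not $C$-quasiconcave.

*Proof* Some pair $(d',w')$ with $d'\in E$ and $d'^Tw'=0$ is not flat. By (D), take an exposed point $d$ close to $d'$, and set $w=w'-(d^Tw')e$. Then $d^Tw=0$. Since the flat pairs form a closed set, we may assume that $(d,w)$ is not flat.

Let $v$ satisfy (2.1). Choose a unit vector $h_0\in\mathbb R^n$ and an $m\times n$ matrix $A$ of rank $m$ with $Ah_0=w$. For $p\in B$ and $|h|=1$, put
$$\theta(p,h)=p^Tv+1-(h_0^Th)^2.$$
This function is nonnegative and vanishes only at $(d,\pm h_0)$. Those two points lie outside the compact set
$$\Gamma=\{(p,h):|h|=1,\ (p,Ah)\text{ is flat}\}.$$
So there is $\delta>0$ with $\theta>\delta$ on $\Gamma$. Define
$$f(x)=Ax-|x|^2v+\big((h_0^Tx)^2-(1-\delta)|x|^2\big)e.\tag{3.1}$$

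Property i) holds because $J_f(0)=A$. On $\Gamma$ we have
$$p^TD^2f(0)(h,h)=2(\delta-\theta(p,h))<0,$$
so ii) follows from Lemma 2.2. Finally $d^Tf(th_0)=\delta t^2$, and iii) follows from (A). ❑

**Remark 3.1** The set $f(S_r)$ has diameter $O(r)$. Thus, when $C$ is not flat and $R$ is any constant, convexity of all level sets within distance $R\operatorname{diam}f(S)$ of the image does not imply $C$-quasiconcavity.

**Theorem 3.3** Let $n\ge m$. The following properties are equivalent:

i) $C$ is flat;

ii) on every open convex $S\subseteq\mathbb R^n$, every contour $C$-quasiconcave $\mathcal C^2$ function whose Jacobian has rank $m$ everywhere is $C$-quasiconcave.

*Proof* Assume i), let $f$ be as in ii), and let $d\in E$. The function $d^Tf$ has no critical points, and by Lemma 2.1 ii) it satisfies the condition in (B). It is therefore quasiconcave, and (A) gives ii). If i) fails, restrict the map of Theorem 3.2 to a small open ball. ❑

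The next example shows that rank $m$ on a dense open set is not enough in Theorem 3.3, and that an image with nonempty interior is not enough in Theorem 3.1.

**Example 3.3** Let $C=\mathbb R^3_+$, which is flat by Theorem 4.1 below. On $S=\mathbb R\times(0,\infty)^2$ consider
$$f(t,u,v)=(t^2,\ t/u,\ -t/v).$$
The Jacobian determinant $-2t^3/(u^2v^2)$ vanishes only for $t=0$. On the contour through $(t_0,u_0,v_0)$, the last two criteria give the linear inequalities $t_0u/u_0\le t\le t_0v/v_0$. These force $t$ to have the sign of $t_0$, and to vanish if $t_0=0$. The condition $t^2\ge t_0^2$ then becomes linear too. So all contours are convex, although $t^2$ is not quasiconcave.

## 4. Flat and round cones

We now examine which cones satisfy Definition 2.3.

**Theorem 4.1** i) Every polyhedral cone is flat.

ii) If $E$ coincides, near one of its points, with a $\mathcal C^2$ submanifold of positive dimension, then $C$ is not flat.

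*Proof* i) Let $d\in E$ and $0\neq w\in d^\perp$, and take $v$ as in (2.1). For small $t>0$ we have $v+tw\in C$ and $\kappa(d,v,v+tw)=0$.

ii) Let $d$ be such a point and let $\tau\ne0$ be tangent to $E$ at $d$. Since $\tau^Te=0$ and $d^Te=1$, there is a unit vector $w$ with $d^Tw=0$ and $\tau^Tw\ne0$. Suppose that $(d,w)$ is flat, with sequences as in (2.2).

By Carathéodory's theorem, $p_k$ is a convex combination of at most $m$ points of $E$. One of them, $d_k$, has weight at least $1/m$. Since $d$ is extreme, $d_k\to d$. Moreover
$$\kappa(d_k,a_k,b_k)\le m\,\kappa(p_k,a_k,b_k)\to0.$$

For large $k$, a chart at $d$ provides curves $c_k:[-s_0,s_0]\to E$ with $c_k(0)=d_k$, $\tau_k=c_k'(0)\to\tau$ and $|c_k''|\le M$, where $s_0$ and $M$ do not depend on $k$. Enlarge $M$ so that $|\tau_k|\le Ms_0$. We argue as in Glaeser's inequality [6]. For $a\in C\setminus\{0\}$ and $|s|\le s_0$,
$$0\le c_k(s)^Ta\le d_k^Ta+s\,\tau_k^Ta+\tfrac12M|a|s^2.$$
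Taking $s=-\tau_k^Ta/(M|a|)$ gives $(\tau_k^Ta)^2\le2M|a|\,d_k^Ta$, which also holds for $a=0$. Applying this to $a_k$ and $b_k$, we find
$$\frac{\big(\tau_k^T(b_k-a_k)\big)^2}{|b_k-a_k|^2}\le4M\kappa(d_k,a_k,b_k).$$
In the limit $\tau^Tw=0$, a contradiction. ❑

**Corollary 4.1** Let $C$ be semialgebraic. The following properties are equivalent:

i) $C$ is polyhedral;

ii) every continuous contour $C$-quasiconcave function with open image is $C$-quasiconcave;

iii) $C$ is flat.

*Proof* Theorem 3.1 gives i) ⇒ ii). Theorem 3.2 gives ii) ⇒ iii), since a map of rank $m$ on an open ball has open image.

If $C$ is not polyhedral, $E$ is an infinite semialgebraic set. It is a finite disjoint union of smooth semialgebraic manifolds $M_i$, and $\dim(\overline{M_i}\setminus M_i)<\dim M_i$ [2, Sections 2.8 and 2.9]. A piece of largest dimension therefore contains a point outside the closures of the other pieces. This dimension is positive, so Theorem 4.1 ii) applies. ❑

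In particular, Theorem 3.2 applies to the Lorentz cones with $m\ge3$ and to the cones of positive semidefinite matrices of order at least two. Outside the semialgebraic class the situation is quite different.

**Theorem 4.2** Let $m\ge3$. For all convex bodies $K\subset\mathbb R^{m-1}$ outside a set of first category in the Hausdorff metric, $K$ is smooth and strictly convex, and $C=\{\lambda(y,1):y\in K,\ \lambda\ge0\}$ is flat.

*Proof* Outside a set of first category, $K$ is smooth and strictly convex (Klee [8]), and at almost every $y\in\partial K$ its curvature vanishes in all tangent directions (Zamfirescu [14]). At such a point,
$$\operatorname{dist}(y+t\xi,K)=o(t^2)\quad\text{as }t\downarrow0,\text{ for every tangent vector }\xi.\tag{4.1}$$
For each $y\in\partial K$ there is a unique $p(y)\in B$ orthogonal to $(y,1)$. It depends continuously on $y$, and every point of $E$ has this form.

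Let $y$ satisfy (4.1), put $a=(y,1)$, and let $0\ne w\in p(y)^\perp$. Then $w=\alpha a+(\xi,0)$ with $\xi$ tangent to $K$ at $y$, and
$$a+tw=(1+\alpha t)\Big(y+\frac{t\xi}{1+\alpha t},\ 1\Big).$$
So there are points $b_t=a+tw+o(t^2)$ in $C$, and $\kappa(p(y),a,b_t)\to0$. Thus $(p(y),w)$ is flat.

Finally, any pair $(d,w)$ with $d\in E$ and $d^Tw=0$ is a limit of pairs $\big(p(y_k),\,w-(p(y_k)^Tw)e\big)$ with $y_k$ satisfying (4.1). It is therefore flat. ❑

Roundness amounts to strong convexity of the compact base $K=\{y\in C:q^Ty=1\}$.

**Theorem 4.3** i) $C$ is round if and only if there is $c>0$ such that
$$p^T(a+b)\ge c|b-a|^2\quad\text{for all }p\in B\text{ and }a,b\in K.\tag{4.2}$$

ii) $C$ is both flat and round if and only if $m=2$.

*Proof* i) If (4.2) fails for every $c$, compactness gives a flat pair $(p,w)$ with $0\ne w\in q^\perp$. So $C$ is not round.

Assume (4.2). Write two distinct points of $C$ as $a=\alpha\hat a$ and $b=\beta\hat b$ with $\hat a,\hat b\in K$, labelled so that $0\le\alpha\le\beta$. Since $b-a=(\beta-\alpha)\hat b+\alpha(\hat b-\hat a)$,
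$$\operatorname{dist}(b-a,C)^2\le\alpha^2|\hat b-\hat a|^2\le\frac{\alpha}{c}\,p^T(a+b)\le\frac{|q|}{c}\,\kappa(p,a,b)\,|b-a|^2.$$
Hence every flat pair has $w\in C\cup(-C)$.

ii) If $m\ge3$ and $C$ is flat, any $d\in E$ and $0\ne w\in d^\perp\cap q^\perp$ form a flat pair. So $C$ is not round.

If $m=2$, then $C$ is polyhedral, hence flat. Let $(p,w)$ be flat with $w\ne0$, and normalize (2.2) by $|a_k|+|b_k|=1$. Then $p_k^T(a_k+b_k)\le\kappa(p_k,a_k,b_k)\to0$, so $p$ is orthogonal to a nonzero point of $C$. This point spans the line $p^\perp$, which contains $w$. ❑

For example, the Lorentz cone is round, because $2-|a+b|\ge|b-a|^2/4$ for $a,b$ in the Euclidean unit ball.

## 5. Stable counterexamples and the first order condition

By (A), failure of $C$-quasiconcavity persists under small perturbations. Convexity of the contours need not persist, and the next theorem says when the two can persist together. No rank condition is imposed.

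**Theorem 5.1** Let $S\subset\mathbb R^n$ be a closed ball. The following properties are equivalent:

i) some $f\in\mathcal C^2(S,\mathbb R^m)$ is stably contour $C$-quasiconcave on $S$ but not $C$-quasiconcave;

ii) $m\ge3$, and either $n<m$ or $C$ is not flat.

*Proof* i) ⇒ ii). Theorem 3.1 of [3] states that a continuous $(C,C)$-quasiconcave function with $m=2$ is $C$-quasiconcave. Hence $m\ge3$.

Suppose that $n\ge m$ and $C$ is flat. By (A) and continuity, there are $d\in E$ and a segment in $\operatorname{int}S$ on which $d^Tf$ attains its minimum at a relative interior point $x_0$. If $h$ is the direction of the segment, then
$$d^TJ_f(x_0)h=0,\qquad d^TD^2f(x_0)(h,h)\ge0.$$
Choose $A$ of rank $m$ with $d^TAh=0$, and set
$$g(x)=f(x)+\varepsilon\big(A(x-x_0)+|x-x_0|^2e\big).$$
The matrix $J_g(x_0)$ has rank $m$ for all but finitely many $\varepsilon$, and $g$ is contour $C$-quasiconcave for small $\varepsilon>0$. But $d^TJ_g(x_0)h=0$ and $d^TD^2g(x_0)(h,h)>0$, contradicting Lemma 2.1 ii).

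ii) ⇒ i). We may centre $S$ at the origin. If $n\ge m$, rescale the variable in Theorem 3.2.

If $n<m$, fix $d\in E$. It is not proportional to $q$, so $q^\perp$ has a basis $u_1,\dots,u_{m-1}$ with $d^Tu_1=0$ and $d^Tu_2=1$. Put
$$f(x)=\sum_{i=1}^nx_iu_i+x_1^2u_2.$$
The point $x$ is a polynomial function of $f(x)$, and $f$ takes its values in $q^\perp$. Hence, for some $c>0$,
$$\operatorname{dist}(f(y)-f(x),C)\ge c|y-x|\quad\text{for all }x,y\in S.$$
Every function close to $f$ in $\mathcal C^1$ therefore has contours consisting of single points. Finally, $d^Tf(t,0,\dots,0)=t^2$ is not quasiconcave. ❑

We turn to the other inclusions. The first order characterization of [3] fails in general for more than two criteria [4], but its stable local form holds for every cone and every $n$.

**Theorem 5.2** Let $f$ be $\mathcal C^2$ near $x_0$. The following properties are equivalent:

i) $f$ is stably $(C,C^{00})$-quasiconcave at $x_0$;

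ii) $f$ is stably $(C,C)$-quasiconcave at $x_0$;

iii) $f$ is stably weakly $(C,C)$-quasiconcave at $x_0$;

iv) condition (2.4) holds.

*Proof* By the definitions and Lemma 2.2 ii), only iii) ⇒ iv) needs proof. Let $S$ be a ball as required by iii). Suppose that a unit vector $h$ and some $p\in B$ satisfy $Jh\in C$, $p^TJh=0$ and $p^TH(h)\ge0$. With $\ell(x)=h^T(x-x_0)$, set
$$g=f+(\eta\ell+\delta\ell^2)e,\qquad\gamma(t)=g(x_0+th).$$
For all small $\delta,\eta>0$, the function $g$ is weakly $(C,C)$-quasiconcave on $S$. We have
$$p^T\gamma'(t)=\eta+t\big(p^TH(h)+2\delta\big)+o(t),$$
with a remainder that does not depend on $\delta$ or $\eta$. Fix $\delta$, then a small $t_1<0$ with $x_0+t_1h\in S$, and then $\eta$, so that $p^T\gamma'(t_1)<0$.

Since $\gamma'(0)=Jh+\eta e\in C^{00}$, the number $t_2=\sup\{t\in[t_1,0]:\gamma'(t)\notin C\}$ is negative. Integration over $[t_2,0]$ gives $\gamma(0)-\gamma(t_2)\in C^{00}$. Hence there is $t\le t_2$, close to $t_2$, with $\gamma(0)\in\gamma(t)+C$ and $\gamma'(t)\notin C$. The points $x_0+th$ and $x_0$ then violate the weak $(C,C)$-quasiconcavity of $g$. ❑

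**Theorem 5.3** Let $n\ge m$ and $x_0\in\mathbb R^n$.

i) Stable $(C,C)$-quasiconcavity at $x_0$ implies stable contour $C$-quasiconcavity at $x_0$, for all $\mathcal C^2$ functions, if and only if $C$ is round.

ii) Stable contour $C$-quasiconcavity at $x_0$ implies stable $C$-quasiconcavity at $x_0$, for all $\mathcal C^2$ functions, if and only if $C$ is flat.

Both implications hold if and only if $m=2$.

*Proof* Take $x_0=0$.

i) If $C$ is round, then (2.4) implies the hypothesis of Lemma 2.2 i), because $H(-h)=H(h)$. The implication follows from Theorem 5.2.

Otherwise, let $(p,w)$ be flat with $w\notin C\cup(-C)$. Choose $A$ of rank $m$ and a unit vector $h_0$ with $Ah_0=w$. The compact set $\{h:|h|=1,\ Ah\in C\}$ does not contain $\pm h_0$, so $(h_0^Th)^2<1-\delta$ on it for some $\delta>0$. Define $f$ by (3.1) with $v=0$. Then (2.4) holds, so $f$ is stably $(C,C)$-quasiconcave at $0$. But $p^TH(h_0)=2\delta>0$. By Lemma 2.1 i), $U(f,0)$ is not convex on any ball centred at $0$.

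ii) Let $C$ be flat and let $f$ be stably contour $C$-quasiconcave on a ball. All functions near $f$ are stably so as well, and by Theorem 5.1 they are $C$-quasiconcave. If $C$ is not flat, Theorem 3.2 gives a counterexample.

The last assertion is Theorem 4.3 ii). ❑

The table below summarizes these results for properties holding stably at a point, with $n\ge m$.

| Implication | Cones for which it holds |
|---|---|
| weakly $(C,C)$-quasiconcave ⇒ $(C,C)$-quasiconcave | all cones |
| $(C,C)$-quasiconcave ⇒ contour $C$-quasiconcave | exactly the round cones |
| contour $C$-quasiconcave ⇒ $C$-quasiconcave | exactly the flat cones |
| $(C,C)$-quasiconcave ⇒ $C$-quasiconcave | exactly the plane cones |

**Remark 5.1** Theorem 5.3 i) has no global version for any cone with $m\ge3$, as Example 3.1 on a large ball shows. For flat cones that are not polyhedral, the proof of Theorem 3.3 uses second derivatives and the rank condition. We do not know whether continuity and an open image suffice for all such cones, as they do in Theorem 3.1.
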